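\documentclass[graybox]{svmult}
\usepackage{amsmath,amssymb}

\begin{document}

\title*{On the Trends that Designs Can Give to Recursive Least Squares Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{
A regression model for sequentially sampled data can be checked by the partial sums of its recursive residuals. A jump of the mean gives these sums a trend $h$. If a constant is fitted, then $h$ depends only on the fraction $q$ of observations taken before the jump, and its height is greatest for $q=e^{-1}$. We ask which trends can be produced by the choice of the design points if a polynomial is fitted. Up to uniform approximation, they are exactly the functions with $\int_0^z h'^2\le q(1-q/z)_+$ for all $z$. With $d$ parameters the worst approximation error is of exact order $1/d$. For every $d\ge2$ the greatest value of $|h|$ is $2/(3\sqrt3)>e^{-1}$, and it requires $q=1/3$. Moreover, every design for the constant model is beaten in asymptotic power, at all levels and jump sizes simultaneously, by a design for which a superfluous slope is fitted.}

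\section{Introduction}

Suppose that the quality of a product is inspected during a production period $[0,1]$. A smooth drift, caused for instance by wear, is acceptable, but a sudden drop has to be detected. We describe the measurements by
$$
Y(t)=g(t)+\varepsilon(t),\quad t\in[0,1],
$$
with independent standard normal errors, and we consider the hypothesis
\begin{equation}\label{H0}
H_0:\ g=f^\top\beta\ \mbox{ for some }\beta\in\mathbb R^d,\qquad f(t)=(1,t,\dots,t^{d-1})^\top .
\end{equation}
Under the alternative, $g$ has in addition a downward jump at a point $t_0\in(0,1)$.

Tests based on partial sums of recursive residuals go back to Brown, Durbin and Evans \cite{BDE}. For their asymptotics and local power see Sen \cite{Sen} and Ploberger and Kr\"amer \cite{PK}, and for triangular arrays of design points see Sakhanenko \cite{Sak} and Evers \cite{Ev}. The design problem was raised by Bischoff \cite{B16}. For $d=1$ he computed the trend caused by a jump, and he showed that it never pays to take more than the fraction $e^{-1}$ of the observations before the jump.

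Limit theorems start from a design and lead to a trend. We study the converse question, which seems to be new: \emph{which functions occur as trends?} For $d=1$ there is only one for each fraction. For $d\ge2$ the positions of the design points matter, and one may expect the additional parameters merely to absorb a part of the jump. It turns out that they can store its effect and pass it on to later residuals, at times and with signs chosen by the designer. This can increase the power.

Section~\ref{S2} describes the possible trends. In Section~\ref{S3} we draw the consequences for the choice of a design; there $1/3$ takes the place of $e^{-1}$. The proofs are collected in Section~\ref{S4}.

\section{Recursive Residuals and Their Trends}\label{S2}

A design is a triangular array $0\le t_{n1}\le\dots\le t_{nn}\le1$, $n>d$, in which the first $d$ points of each row are distinct. Let $s_n$ be the number of points $t_{ni}\le t_0$. Following \cite{B16} we speak of an asymptotic $q$-design if $s_n/n\to q\in(0,1)$. Let $X_{i}$ and $\hat\beta_{i}$ be the design matrix and the least squares estimate belonging to the first $i$ observations of row $n$. The recursive residuals are
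$$
e_{ni}=\frac{Y_{ni}-f(t_{ni})^\top\hat\beta_{i-1}}{\bigl(1+f(t_{ni})^\top(X_{i-1}^\top X_{i-1})^{-1}f(t_{ni})\bigr)^{1/2}},\qquad i=d+1,\dots,n .
$$
Under $H_0$ they are independent and standard normal. For any data, $\sum_{i=d+1}^k e_{ni}^2$ is the residual sum of squares of the first $k$ observations. Both facts are in \cite{BDE}.

For $a\in\mathbb R^N$ let $T_N(a)\in C[0,1]$ be the polygon through the points $(j/N,a_1+\dots+a_j)$, $0\le j\le N$. Let $m_{ni}$ be the recursive residuals of the error-free data ${\bf 1}_{(t_0,1]}(t_{ni})$. With $e^n=(e_{ni})_{i>d}$ and $m^n=(m_{ni})_{i>d}$ we put
$$
Z_n=\frac{T_{n-d}(e^n)}{\sqrt{n-d}},\qquad h^{(n)}=\frac{T_{n-d}(m^n)}{n-d}.
$$
The design has the \emph{trend} $h$ if $h^{(n)}\to h$ uniformly. In this case, by linearity and Donsker's theorem, $Z_n$ converges weakly to $B-ch$ under the local alternative
$$
g=f^\top\beta-\frac{c}{\sqrt{n-d}}\,{\bf 1}_{(t_0,1]},\qquad c>0,
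$$
where $B$ is Brownian motion. Let $\mathcal A_d(q)$ be the set of all trends of asymptotic $q$-designs. By a diagonal argument it is closed in $C[0,1]$. For the constant model it is known.

\begin{theorem}[Bischoff \cite{B16}]\label{T1}
The only element of $\mathcal A_1(q)$ is
$$
h_q(z)=q\ln(z/q)\,{\bf 1}_{(q,1]}(z).
$$
If $e^{-1}\le q_1<q_2<1$, then $h_{q_1}\ge h_{q_2}$.
\end{theorem}

Let $\mathcal H(q)$ be the set of absolutely continuous functions $h$ on $[0,1]$ with $h(0)=0$ and
\begin{equation}\label{energy}
\int_0^z h'(s)^2\,ds\ \le\ U_q(z):=q\,(1-q/z)_+\qquad\mbox{for all }z\in(0,1].
\end{equation}
These functions vanish on $[0,q]$, and $h_q$ satisfies (\ref{energy}) with equality. We first state what no design can achieve.

\begin{theorem}\label{T2}
Let $h\in\mathcal A_d(q)$.
\begin{itemize}
\item[a)] We have $h\in\mathcal H(q)$.
\item[b)] The interval $[0,1]$ can be divided into at most $d$ intervals on each of which $h$ is monotone.
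\item[c)] If $d=2$, then $h\le h_q$.
\end{itemize}
\end{theorem}

Part b) is related to the observation of Harvey and Collier \cite{HC} that a convex deviation from a straight line gives recursive residuals whose means have one sign. Our main construction goes in the opposite direction.

\begin{theorem}\label{T3}
Let $h\in\mathcal H(q)$ have a bounded derivative.
\begin{itemize}
\item[a)] If $zh'(z)$ is nonnegative and nondecreasing on $(q,1]$, then $-h\in\mathcal A_d(q)$ for all $d\ge2$ and $h\in\mathcal A_d(q)$ for all $d\ge3$.
\item[b)] Let $q=z_0\le z_1\le\dots\le z_k=1$. If $(-1)^{j-1}(z-z_{j-1})h'(z)$ is nonnegative and nondecreasing on $(z_{j-1},z_j]$ for $j=1,\dots,k$, then $h\in\mathcal A_d(q)$ for all $d\ge k+2$.
\end{itemize}
\end{theorem}

Empty intervals are allowed in b). Hence a function in $\mathcal H(q)$ that consists of $k$ linear pieces on $[q,1]$ is a trend whenever $d\ge2k+2$. This leads to the answer to our question.

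\begin{theorem}\label{T4}
The closure of $\bigcup_{d\ge1}\mathcal A_d(q)$ in $C[0,1]$ is $\mathcal H(q)$. More precisely, for $d\ge4$,
$$
\frac{q(1-q)}{2d+2}\ \le\ \sup_{h\in\mathcal H(q)}\ \inf_{\tilde h\in\mathcal A_d(q)}\|h-\tilde h\|_\infty\ \le\ \frac1{d-3}.
$$
\end{theorem}

Inequalities of the type (\ref{energy}) are known to describe the images of a vector under arbitrary triangular contractions, see Lance \cite{La}. Theorem~\ref{T4} says that for a jump all these images can be approximated by ordinary polynomial least squares, with the observations in their natural order. We do not determine $\mathcal A_d(q)$ exactly for fixed $d\ge2$.

\section{Designs for Detecting a Jump}\label{S3}

The test of \cite{B16} rejects $H_0$ if $\min_zZ_n(z)<\Phi^{-1}(\alpha/2)$, where $\Phi$ is the standard normal distribution function. It has asymptotic size $\alpha$. For a design with trend $h$ its power tends to
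\begin{equation}\label{power}
P\Bigl(\min_{z\in[0,1]}\bigl(B(z)-ch(z)\bigr)<\Phi^{-1}(\alpha/2)\Bigr),
\end{equation}
since the minimum has no atom by (\ref{energy}) and the Cameron--Martin theorem. The \emph{mirrored test} uses $-Z_n$ instead of $Z_n$. It has the same size, and its asymptotic power is (\ref{power}) with $-h$ in place of $h$.

As in \cite{B16}, we call $h$ \emph{uniformly better} than $\tilde h$ if $h\ge\tilde h$ and $h\neq\tilde h$. Because Wiener measure has full support, (\ref{power}) is then strictly larger for $h$ than for $\tilde h$, for all $\alpha\in(0,1)$ and $c>0$.

We begin with the height of the trend. Put $h^*(z)=(z-\frac13)_+/\sqrt3$.

\begin{theorem}\label{T5}
The extreme values of $h(z)$ over $z\in[0,1]$, $q\in(0,1)$ and $h\in\mathcal A_d(q)$ are
$$
\begin{array}{l|ccc}
 &\quad d=1\quad&\quad d=2\quad&\quad d\ge3\quad\\ \hline
\mbox{maximum}\ & e^{-1}&e^{-1}&2/(3\sqrt3)\\
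\mbox{minimum}\ & 0&-2/(3\sqrt3)&-2/(3\sqrt3)
\end{array}
$$
The values $\pm2/(3\sqrt3)$ are taken only for $z=1$, $q=1/3$ and $h=\pm h^*$.
\end{theorem}

Note that $2/(3\sqrt3)=0.3849\ldots$ and $e^{-1}=0.3678\ldots$. For the straight line the gain is available only to the mirrored test. The fitted line extrapolates the drop, so that the later observations lie above their predictions.

For $d=2$ nearly extremal designs can be written down. Put $\lambda=\sqrt q/(1-\sqrt q)$ and
\begin{equation}\label{explicit}
x(z)=(\lambda+1)w^\lambda+\lambda w^{\lambda+1},\qquad w=\frac{(z-q)_+}{1-z}.
\end{equation}
Take $t_{n1}=0$ and $t_{ni}=t_0+(1-t_0)\,x(\min\{i/n,1-\epsilon\})/x(1-\epsilon)$ for $i\ge2$, where $0<\epsilon<1-q$. We shall see that the trend equals $-\sqrt q\,(z-q)_+$ on $[0,1-\epsilon]$. For $q=1/3$ this is $-h^*$.

A greater height alone does not imply greater power at a given level. The next result does.

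\begin{theorem}\label{T6}
For every $q\in(0,1)$ there are $p\in(0,q)$ and a function $h$ with
$$
-h\in\mathcal A_2(p),\qquad h\in\mathcal A_3(p),\qquad h>h_q\ \mbox{ on }(p,1].
$$
For $q=e^{-1}$ one can take $p=1/(2\sqrt e)$ and achieve $h\ge1.029\,h_q$.
\end{theorem}

Thus, whichever $q$-design is used with the constant model, the mirrored test with a straight-line fit and a suitable design has more asymptotic power for all $\alpha$ and $c$. The same holds for the original test with a quadratic fit.

Our designs use the knowledge of $t_0$, and they may be strongly concentrated near $t_0$. If the mean is constant under the hypothesis, however, Theorem~\ref{T6} applies to an unknown $t_0$ as well. One constructs the $t_{ni}$ for a nominal change-point, takes $s_n$ observations at $0$ and the others at $1$, and uses the $t_{ni}$ only as an artificial regressor. The means of the recursive residuals are then the same for every true $t_0\in(0,1)$.

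Finally, we determine which fractions are needed if the degree may be chosen.

\begin{theorem}\label{T7}
\begin{itemize}
\item[a)] Let $q>1/3$ and $h\in\mathcal A_d(q)$. Then for some $d'$ an element of $\mathcal A_{d'}(1/3)$ is uniformly better than both $h$ and $-h$.
\item[b)] Let $q\le1/3$. Then there is an $h\in\mathcal A_4(q)$ such that no element of $\mathcal H(p)$ with $p\ne q$ is uniformly better than $h$.
\end{itemize}
\end{theorem}

\section{Proofs}\label{S4}

\begin{proof}[of Theorem \ref{T2}]
a) The model contains the constants. Hence the residual sum of squares satisfies
$$
\sum_{i=d+1}^km_{ni}^2\le s_n(k-s_n)_+/k .
$$
The derivatives of the $h^{(n)}$ are therefore bounded in $L^2$, so $h$ is absolutely continuous and they converge weakly to $h'$. Weak lower semicontinuity of the norm gives (\ref{energy}). The same argument shows that $\mathcal H(q)$ is closed.

b) A matrix is totally nonnegative (TN) if all its minors are nonnegative. Let $J$ denote the matrix ${\rm diag}(1,-1,1,\dots)$ of the appropriate size. We use the following facts, see Ando \cite{An}. Nonnegative bidiagonal matrices and products of TN matrices are TN. A regular TN matrix $G$ is the product of a lower and an upper triangular TN matrix, and $JG^{-1}J$ is TN. Multiplication by a TN matrix does not increase the number of sign changes of a vector, zeros being ignored.

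Assume first that the design points are distinct. Let $K$ be the matrix that maps the data to the recursive residuals. Let $D$ map the data to the $n-d$ divided differences of order $d$ at consecutive points. The first $i$ rows of either matrix form a basis of the functionals of the first $d+i$ data that annihilate the model. In both matrices the last nonzero entry of each row is positive. So $K=CD$, where $C$ is lower triangular with positive diagonal. From $KK^\top=I$ we get
$$
(JDJ)(JDJ)^\top=(JC^{-1}J)(JC^{-1}J)^\top .
$$
By the recursion for divided differences, $(-1)^dJDJ$ is a product of nonnegative bidiagonal matrices. Hence the left side is TN. Triangular factors are unique up to a diagonal matrix, so $JC^{-1}J$ is TN, and so is $C$.

For $v=(0,\dots,0,1,\dots,1)^\top$ the vector $Dv$ has at most $d$ nonzero entries. Thus $m^n=CDv$ has at most $d-1$ sign changes. Since $K$ depends continuously on the design points, this extends to designs with ties. Consequently $h^{(n)}$ has at most $d$ intervals of monotonicity. We pass to a subsequence along which their end points converge and their directions are fixed, and b) follows.

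c) For $i\le s_n$ we have $m_{ni}=0$. For $i>s_n$ the line fitted to the first $i-1$ error-free data has a nonnegative slope. Its value at $t_{ni}$ is therefore at least their mean $1-s_n/(i-1)$. Hence $m_{ni}\le s_n/(i-1)$, and summation gives $h\le h_q$.
\qed
\end{proof}

For Theorem~\ref{T3} we work in continuous time, where recursive residuals become the innovation transform of Khmaladze \cite{Kh}. Fix $q$ and put $\gamma={\bf 1}_{(q,1]}$ and $U=U_q$. Let $a\in(q,1]$. For a vector $F$ of bounded measurable functions on $(0,a]$ put
$$
M_F(z)=\int_0^zFF^\top,\qquad r_F(z)=\gamma(z)-F(z)^\top M_F(z)^{-1}\int_0^zF\gamma ,
$$
with $r_F(z)=0$ if $M_F(z)$ is singular. A regular linear transformation of $F$ does not change $r_F$. Where $M_F$ is regular, differentiation shows that $\min_\beta\int_0^z(\gamma-F^\top\beta)^2$ has the derivative $r_F(z)^2$ almost everywhere. Hence
\begin{equation}\label{rss}
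\int_0^zr_F^2\le\min_\beta\int_0^z(\gamma-F^\top\beta)^2\le1 .
\end{equation}
In particular the functions $r_F$ are uniformly integrable, so for them convergence almost everywhere implies convergence in $L^1$.

A \emph{profile} on $(0,a]$ is a bounded nondecreasing function $x$ with $x\le0$ on $(0,q]$ and $x>0$ on $(q,a]$. For $F=f(x)=(1,x,\dots,x^{d-1})^\top$ we write $h_{x,d}(z)=\int_0^zr_F$. The matrix $M_F$ is singular exactly on an interval $[0,z_*]$. There $x$ takes fewer than $d$ values outside a null set, and $\gamma$ is a function of $x$. So
\begin{equation}\label{interp}
\gamma=Q(x)\ \mbox{ a.e. on }(0,z_*]\ \mbox{ for a polynomial $Q$ of degree less than }d .
\end{equation}
Let $\mathcal B_d$ be the closure in $C[0,1]$ of the set of all $h_{x,d}$ with $x$ a profile on $(0,1]$.

\begin{lemma}\label{L1}
We have $\mathcal B_d\subset\mathcal A_d(q)$.
\end{lemma}

\begin{proof}
Given a profile, put $t_{ni}=t_0+\eta x(i/n)$ for $i\ge d$, where $\eta>0$ is so small that $t_0+\eta\inf x>0$ and $t_0+\eta\sup x\le1$. For $i<d$ use fixed distinct points of $[0,t_0+\eta\inf x)$. This is an asymptotic $q$-design. An affine change of $t$ does not alter the residuals.

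The normalized sums in the normal equations converge as Riemann sums, and for $z>z_*$ the denominators of the residuals tend to $1$. So the derivative of $h^{(n)}$ tends to $r_F$ almost everywhere on $(z_*,1]$. It is bounded in $L^2$. On $[0,z_*]$ it tends to $0$ in $L^2$, as we see by bounding the residual sum of squares with the polynomial in (\ref{interp}). Hence $h^{(n)}\to h_{x,d}$ uniformly. Since $\mathcal A_d(q)$ is closed, the lemma follows.
\qed
\end{proof}

\begin{lemma}\label{L2}
Let $\phi$ be a bounded function on $(a,b]$ that vanishes near $a$, and let $(z-a)\phi(z)$ be nondecreasing. Then $y(z)=\phi(z)+\int_a^z\phi(s)(s-a)^{-1}ds$ is bounded, nonnegative and nondecreasing. Its running mean $\bar y(z)=(z-a)^{-1}\int_a^zy$ satisfies
$$
y(z)-\bar y(z)=\phi(z),\qquad \int_a^z\bigl(y(s)-\bar y(z)\bigr)^2ds=\int_a^z\phi^2 .
$$
\end{lemma}

\begin{proof}
For $s\ge z$ we have $\phi(s)\ge(z-a)\phi(z)/(s-a)$. Inserting this bound gives $y(z')\ge y(z)$ for $z'>z$. The function $(z-a)\int_a^z\phi(s)(s-a)^{-1}ds$ has the derivative $y$, which gives the first identity. The left side of the second one has the derivative $(y-\bar y)^2$.
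\qed
\end{proof}

We shall build profiles piece by piece. Suppose that $1,x,\dots,x^k$ are linearly independent in $L^2(0,a)$. Let $\pi_j$ be the polynomials of degree $j\le k$ with positive leading coefficients for which the $\pi_j(x)$ are orthonormal, and put $c_j=\int_0^a\gamma\,\pi_j(x)$. We call a tuple
$$
(a,d,h;\,S_1,\dots,S_k)
$$
\emph{reachable} if there is a sequence of such profiles on $(0,a]$ along which $h_{x,d}\to h$ uniformly on $[0,a]$ and $c_j\to(-1)^{j-1}\sqrt{S_j}$ for $1\le j\le k$. One may think of $S_j$ as the part of the jump that is stored in the $j$-th coefficient. A reachable tuple stays reachable if its last entry is deleted. Limits of reachable tuples with fixed $a,d,k$ are reachable.

The next lemma adds a parameter without changing the past.

\begin{lemma}\label{L3}
We have $\mathcal B_d\subset\mathcal B_{d+1}$. If $(a,d,h;S_1,\dots,S_{d-1})$ is reachable, then so is $(a,d+1,h;S_1,\dots,S_{d-1})$.
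\end{lemma}

\begin{proof}
Let $x$ be a profile and $F=f(x)$. For large $L$ define a profile $x_L$ by $x_L=-L$ on $(0,L^{1-2d}]$ and $x_L=x$ elsewhere. Put $F_L=(1,x_L,\dots,x_L^{d-1},L^{-1/2}x_L^d)^\top$. For every $z>0$, as $L\to\infty$,
$$
M_{F_L}(z)\to\begin{pmatrix}M_F(z)&0\\0&1\end{pmatrix},\qquad
F_L(z)\to\begin{pmatrix}F(z)\\0\end{pmatrix},\qquad
\int_0^zF_L\gamma\to\begin{pmatrix}\int_0^zF\gamma\\0\end{pmatrix}.
$$
So $r_{F_L}\to r_F$ on $(z_*,a]$. By (\ref{rss}) and (\ref{interp}),
$$
\int_0^{z_*}r_{F_L}^2\le L^{1-2d}Q(-L)^2\to0 .
$$
Hence $h_{x_L,d+1}\to h_{x,d}$ uniformly. If $M_F(a)$ is regular, the limits above also show that the coefficients $c_1,\dots,c_{d-1}$ of $x_L$ tend to those of $x$.
\qed
\end{proof}

The following lemma is the main step. It releases the last stored quantity into the residuals, while the new contribution of the jump is stored in the first place.

\begin{lemma}\label{L4}
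Let $d\ge3$, and let $(a,d,h;S_1,\dots,S_{d-2})$ be reachable with $S_{d-2}>0$. Let $a<b\le1$, and let $\rho\ge0$ be a bounded function on $(a,b]$ such that $(z-a)\rho(z)$ is nondecreasing and $\int_a^b\rho^2\le S_{d-2}$. Extend $h$ to $[0,b]$ by $h'=(-1)^{d-1}\rho$. Then
$$
\Bigl(b,d,h;\ U(b)-U(a),\,S_1,\dots,S_{d-3},\,S_{d-2}-\int_a^b\rho^2\Bigr)
$$
is reachable.
\end{lemma}

\begin{proof}
Since we may pass to limits, we replace $\rho$ by $(1-\delta)\rho\,{\bf 1}_{(a+\delta,b]}$ with a small $\delta>0$. Put $W(z)=\int_a^z\rho^2$. Let $x$ be a profile so far out in the approximating sequence that $c_{d-2}$ has the sign $(-1)^{d-1}$ and $c_{d-2}^2>W(b)$. Apply Lemma~\ref{L2} to
$$
\phi=\frac{|c_{d-2}|\,\rho}{c_{d-2}^2-W}
$$
to obtain $y$. The function $V(z)=\int_a^z\phi^2$ satisfies $1+V=c_{d-2}^2/(c_{d-2}^2-W)$.

For large $L$ we continue $x$ to a profile $x_L$ on $(0,b]$ by
$$
x_L(z)=L\Bigl(1+\frac{y(z)}{\pi_{d-2}(L)}\Bigr),\qquad z\in(a,b].
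$$
Clearly $h_{x_L,d}=h_{x,d}$ on $[0,a]$. Let $F_L$ consist of $1$ and the functions $\pi_j(x_L)(x_L/L-1)$, $0\le j\le d-2$. These are polynomials in $x_L$ of degrees $0,\dots,d-1$ with positive leading coefficients. Write $\chi={\bf 1}_{(0,a]}$. As $L\to\infty$, $F_L$ tends uniformly on $(0,b]$ to
$$
F=\bigl(1,\ -\pi_0(x)\chi,\ \dots,\ -\pi_{d-3}(x)\chi,\ -\pi_{d-2}(x)\chi+y(1-\chi)\bigr)^\top .
$$
The matrix $M_F(z)$ is regular for $z>a$, so $r_{F_L}\to r_F$ on $(a,b]$.

Fix $z>a$ and apply the Gram--Schmidt procedure to $F$ in $L^2(0,z)$. The first two components span the same space as $\chi$ and $1-\chi$. The components $-\pi_j(x)\chi$, $1\le j\le d-3$, remain unchanged. Before normalization, the last one becomes
$$
\psi=-\pi_{d-2}(x)\chi+\bigl(y-\bar y(z)\bigr)(1-\chi),
$$
with $\int_0^z\psi^2=1+V(z)$ and $\int_0^z\psi\gamma=-c_{d-2}$. The projection of $\gamma$ onto the other components equals $1$ on $(a,z]$. Therefore
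$$
r_F(z)=\frac{c_{d-2}\,\phi(z)}{1+V(z)}=(-1)^{d-1}\rho(z).
$$
The Gram--Schmidt procedure is continuous at linearly independent systems. Taking $z=b$, we find that the coefficients of $x_L$ with indices $1,\dots,d-1$ tend to
$$
q\sqrt{\frac{b-a}{ab}},\quad -c_1,\ \dots,\ -c_{d-3},\quad \frac{-c_{d-2}}{\sqrt{1+V(b)}} .
$$
The square of the first number is $U(b)-U(a)$, and that of the last is $c_{d-2}^2-W(b)$. We now let $x$ run through the approximating sequence.
\qed
\end{proof}

\begin{proof}[of Theorem \ref{T3}]
b) By Lemmas \ref{L1} and \ref{L3} it suffices to show $h\in\mathcal B_{k+2}$. We first delay $h$. We insert an interval of constancy of length $\epsilon$ at $q$, and another one in place of each empty piece. The remaining pieces move to the right, and we cut off at $1$. The new function tends to $h$ uniformly as $\epsilon\to0$. Since $U'\ge q^2$ on $(q,1)$, we may thus assume that $q<z_0<\dots<z_k=1$ (possibly with a smaller $k$), that $h=0$ on $[0,z_0]$, and that
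\begin{equation}\label{gap}
U(z)-\int_0^zh'^2\ge q^2\epsilon\qquad\mbox{for }z\in[z_0,1].
\end{equation}
Put $\rho=|h'|$. For $a\in[z_{j-1},z_j)$ the function $(z-a)\rho(z)$ is nondecreasing on $(a,z_j]$, because $(z-a)/(z-z_{j-1})$ is.

The profile $x=\gamma$ shows that $(z_0,3,0;U(z_0))$ is reachable. Fix $\delta\in(0,1)$. On the $j$-th piece we use $d=j+2$, so that Lemma~\ref{L4} produces the required sign $(-1)^{j-1}$. At the current point $a\in[z_{j-1},z_j)$ we maintain a reachable tuple with $j$ positive entries $S_1,\dots,S_j$ whose sum is at least $U(a)-\int_0^ah'^2$. There are two cases.
\begin{itemize}
\item[(i)] If $\int_a^{z_j}\rho^2>S_j$, choose $b\in(a,z_j)$ with $\int_a^b\rho^2=S_j$. Apply Lemma~\ref{L4} and delete the last entry, which is $0$. Continue from $b$.
\item[(ii)] Otherwise apply Lemma~\ref{L4} with $b=z_j$ and with $(1-\delta)\rho$ in place of $\rho$. This gives $j+1$ positive entries. If $j<k$, apply Lemma~\ref{L3} and go to the next piece.
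\end{itemize}
Both steps preserve the bound on the sum. In $j$ consecutive steps of type (i), all entries that were present at their beginning are used up. By (\ref{gap}) the integral $\int_0^ah'^2$ then grows by at least $q^2\epsilon$. So we arrive at $1$ after finitely many steps. The function obtained lies in $\mathcal B_{k+2}$ and differs from $h$ by at most $\delta\int_0^1|h'|$. Now let $\delta\to0$.

a) The statement on $h$ is the case $k=1$ of b). It remains to show $-h\in\mathcal B_2$. On $(q,1]$ put $u(z)=q/z$, $\rho=h'$ and $S(z)=U(z)-\int_q^z\rho^2$, so that $S'=u^2-\rho^2$. Since $\mathcal B_2$ is closed, we may replace $\rho$ by $(1-\delta)\rho\,{\bf 1}_{(q+\delta,1]}$. Then $S>0$ on $(q,1]$, and the equation
$$
\mu'/\mu=\rho(u+\rho)/S
$$
has a positive, bounded, nondecreasing solution. Put $\phi=(u+\rho)\mu$ on $(q,1]$ and $\phi=0$ on $(0,q]$. Differentiation gives $(S\mu)'=u\phi$ and $(S\mu^2)'=\phi^2$. Hence
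$$
\int_q^zu\phi=S(z)\mu(z),\qquad\int_q^z\phi^2=S(z)\mu(z)^2 .
$$
The function $z\phi(z)$ is nondecreasing. So Lemma~\ref{L2} with $a=0$ yields a profile $x$ that vanishes on $(0,q]$ and satisfies $x-\bar x=\phi$ and $q\bar x=S\mu$. For $z>q$ we have $\int_0^z(x-\bar x(z))\gamma=q\bar x(z)$. The line fitted to $\gamma$ on $(0,z]$ therefore has the slope $S\mu/(S\mu^2)=1/\mu$. Since the mean of $\gamma$ is $1-u(z)$, the residual at $z$ is $u-\phi/\mu=-\rho$.
\qed
\end{proof}

The last computation also verifies the design (\ref{explicit}). For $\rho=\sqrt q$ we have $S(z)=q(z-q)(1-z)/z$, and on $(q,1-\epsilon]$ we can take $\mu(z)=(z-q)^\lambda(1-z)^{-\lambda-1}$ without modifying $\rho$. Then $z\bar x(z)=(z-q)^{\lambda+1}(1-z)^{-\lambda}$, and the derivative of this function is (\ref{explicit}).

\begin{proof}[of Theorem \ref{T4}]
Let $h\in\mathcal H(q)$. The polygon that interpolates $h$ at $0$ and at knots $q=z_0<\dots<z_k=1$ again belongs to $\mathcal H(q)$. Indeed, (\ref{energy}) holds at the knots by the Cauchy--Schwarz inequality, and between them because $U_q$ is concave on $[q,1]$. The total variation of $h$ is at most $U_q(1)^{1/2}\le1/2$. If the knots divide it into equal parts, the interpolation error is at most $1/(2k)$. Theorem~\ref{T3}\,b) with $k=\lfloor(d-2)/2\rfloor$ linear pieces gives the upper bound. Together with Theorem~\ref{T2}\,a) this identifies the closure.

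For the lower bound divide $[q,1]$ into $d+1$ equal intervals, and let $h$ vanish on $[0,q]$ and have the slopes $q,-q,q,\dots$ on them. Then $h\in\mathcal H(q)$, since $U_q'\ge q^2$ on $(q,1)$. If $\|h-\tilde h\|_\infty<q(1-q)/(2d+2)$, the increments of $\tilde h$ over these intervals alternate strictly in sign. By Theorem~\ref{T2}\,b) this excludes $\tilde h\in\mathcal A_d(q)$.
\qed
\end{proof}

\begin{proof}[of Theorem \ref{T5}]
For $h\in\mathcal H(q)$ and $z>q$ the Cauchy--Schwarz inequality and maximization over $q$ give
\begin{equation}\label{CS}
|h(z)|\le\sqrt{(z-q)U_q(z)}=(z-q)\sqrt{q/z}\le\frac{2z}{3\sqrt3}.
\end{equation}
Equality holds throughout only if $q=z/3$ and $h'$ equals one of the constants $\pm1/\sqrt3$ almost everywhere on $(q,z)$. The function $h^*$ belongs to $\mathcal H(1/3)$. By Theorem~\ref{T3}\,a), $-h^*$ is a trend for $d\ge2$ and $h^*$ is a trend for $d\ge3$. The other entries follow from $\max_qq\ln(1/q)=e^{-1}$, from Theorems \ref{T1} and \ref{T2}\,c), and from $h_q\in\mathcal B_1\subset\mathcal B_2$.
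\qed
\end{proof}

\begin{proof}[of Theorem \ref{T6}]
Let $s\in(0,1)$ satisfy $qe^s<1$, and put $p=qe^s(1-s)<q$. The tangent to $h_q$ at $qe^s$ is $e^{-s}(z-p)$. Define $\tilde h(z)=e^{-s}(z-p)_+$ for $z\le qe^s$ and $\tilde h(z)=h_q(z)$ otherwise. Then $\tilde h\ge h_q$, and $z\tilde h'(z)$ is nonnegative and nondecreasing. As $s\to0$,
\begin{align*}
\int_0^1\tilde h'^2=qe^{-s}(1+s)-q^2&=q(1-q)-\tfrac12qs^2+O(s^3),\\
U_p(1)=p(1-p)&=q(1-q)-\tfrac12qs^2+q^2s^2+O(s^3).
\end{align*}
So $\kappa=\bigl(U_p(1)/\int_0^1\tilde h'^2\bigr)^{1/2}>1$ for small $s$. Put $h=\kappa\tilde h$. Then $h>h_q$ on $(p,1]$.

The function $U_p(z)-\int_0^zh'^2$ vanishes at $p$ and at $1$. Its derivative on $(p,1)$ is $\bigl(p^2-(zh'(z))^2\bigr)/z^2$, which can change sign only from plus to minus. Hence $h\in\mathcal H(p)$, and Theorem~\ref{T3}\,a) applies. For $q=e^{-1}$ and $s=1/2$ we get $p=1/(2\sqrt e)$ and $\kappa^2=1.0598\ldots>1.029^2$.
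\qed
\end{proof}

\begin{proof}[of Theorem \ref{T7}]
a) Let $\tau$ be the increasing affine map of $[1/3,1]$ onto $[q,1]$. Then $\tau(z)\ge z$ and $\tau'=\frac32(1-q)$. Put $G(z)=\int_0^{\tau(z)}|h'|$ for $z\ge1/3$ and $G(z)=0$ otherwise. We have $G\ge|h|$, and for $z\ge1/3$
$$
\int_0^zG'^2\le\tau'\,U_q(\tau(z))=\frac{q\tau'^2(z-\frac13)}{\tau(z)}\le\theta^2U_{1/3}(z),\qquad\theta=\tfrac{3\sqrt3}2\sqrt q\,(1-q)<1 .
$$
By Minkowski's inequality $G+(1-\theta)h^*$ belongs to $\mathcal H(1/3)$. This function is nonnegative, and on $[q,1]$ it exceeds $|h|$ by at least a positive constant. A sufficiently fine interpolating polygon, as in the proof of Theorem~\ref{T4}, has the same three properties. It is a trend by Theorem~\ref{T3}\,b). Since $h=0$ on $[0,q]$, the claim follows.

b) The polygon $h(z)=(\min\{z,3q\}-q)_+/\sqrt3$ lies in $\mathcal H(q)$, and hence in $\mathcal A_4(q)$ by Theorem~\ref{T3}\,b) with $k=2$. It attains the last bound in (\ref{CS}) at $z=3q$. Any $\tilde h\in\mathcal H(p)$ with $\tilde h\ge h$ attains this bound too, which forces $p=q$.
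\qed
\end{proof}

\end{document}
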